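# How to Move a Star: The Cost of a Free Center in Starshaped Polyhedral Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starshaped polyhedral classifiers on a simplicial fan with $n$ rays in $\mathbb R^d$ have VC dimension $n$ as long as their center is fixed. We ask how many more points can be shattered once the center may move. Although this adds only $d$ parameters, the gain is unbounded in every fixed dimension $d\ge2$, and it is $o(n)$ for all fans if and only if $d\le3$. In dimension three, the largest possible gain has order exactly $n/\sqrt{\log n}$. From dimension four on, a free center can multiply the VC dimension by a constant factor. For $n\to\infty$, the largest such factor is smaller than $2$ in each dimension, and it tends to $2$ as the dimension grows.

## 1 Introduction

Brandenburg and Jochemko [1] introduced classifiers whose negative class is a starshaped polyhedral set supported on a fixed complete simplicial fan. Such a star has one shape parameter for each of the $n$ rays, and they show that the VC dimension is exactly $n$. Since a suitable center is rarely known in advance, they also allow the star to be translated. For this larger class they prove the upper bound $O(d^2\log(d)\,k\log(k))$, where $k$ is the number of maximal cones.

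In this article we compare the two models: *what does the center cost?* Counting parameters suggests that the VC dimension grows from $n$ to about $n+d$, which would be negligible for a fine fan.

Existing bounds do not decide this. Counting sign patterns of polynomials, as in Warren [15] and Goldberg and Jerrum [8], estimates VC dimensions only up to constant factors, and so cannot distinguish $n+d$ from $2n$. The same holds for the recent theorem of Kalmanovich and Kontorovich [9] on convex polytopes with a bounded number of vertices, where dimension four is also a threshold. Our question concerns the leading constant and, when this constant is $1$, the next term.

Our approach is to view the linear dependencies among the data, written in the coordinates of the fan, as a code with a sparse parity-check matrix. The dimension of the fan restricts which codes can occur.

### 1.1 Our contributions

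Let $V_d(n)$ be the largest VC dimension of the class of translated stars, over all complete simplicial fans in $\mathbb R^d$ with $n$ rays.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for fixed $d$ and $n\to\infty$.*

1. $(1-o(1))\log_2 n\le V_2(n)-n\le O(n/\log n)$.
2. $V_3(n)-n=\Theta\big(n/\sqrt{\log n}\big)$.
3. *For $d\ge4$,*
$$\max\Big\{1+c,\ 2-C\sqrt{\tfrac{\log d}{d}}\Big\}-o(1)\ \le\ \frac{V_d(n)}n\ \le\ 2-\frac{2}{4^{d}}+o(1).$$

**Geometry of shattered sets.** We show that every shattered set has a center at which a random half of the data satisfies **Hall's condition** with at least inverse polynomial probability. This reduces the upper bounds to two arguments known from coding theory. One is behind Gallager's observation that sparse codes stay away from capacity [7]. The other is the tradeoff of Bravyi, Poulin and Terhal for two-dimensional codes [2].

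**Fans in low dimension.** We construct **switches**, small configurations whose forbidden labelings change under arbitrarily small translations. In dimension four we attach them to an expander code [14] on the facets of a cyclic polytope. In dimension three we use a real version of the Pascal triangle codes studied in [2] and by Yoshida [16]. We make room for the switches by subdividing the code, an operation also used in [10].

**Fans in high dimension.** We use **twisted products** of fans, familiar from toric fiber bundles [4, §3.3], together with concatenation of codes [5]. Cover's capacity of two points per parameter [3] concerns most labelings, and a free center makes it asymptotically available for all labelings. As in [9, §4], one translation parameter selects a row of a table of signs.

### 1.2 Limitations

The upper bounds hold for every fan. The lower bounds use specially constructed fans and data with very small margins, and their constants are not optimized. We do not determine the order of $V_2(n)-n$, nor the exact constant for an individual $d\ge4$.

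## 2 Description of the model

### 2.1 Fans and translated stars

Let $d\ge2$, and let $\Delta$ be a complete simplicial fan in $\mathbb R^d$ with $n$ generators. Every $x\in\mathbb R^d$ is a nonnegative combination of the generators of a cone containing it. Padding the coefficients with zeros gives a well-defined vector $[x]\in\mathbb R^n$. For $a\in\mathbb R^n$ we put $f_a(x)=\langle[x],a\rangle$.

The star with *shape* $a\in\mathbb R^n_{>0}$ and *center* $t\in\mathbb R^d$ labels $x$ by $+1$ if $f_a(x-t)>1$, and by $-1$ otherwise. A finite set $X$ is *shattered* if every labeling $\sigma\in\{\pm1\}^X$ is realized by some pair $(a,t)$. The VC dimension is the largest size of a shattered set.

**Lemma 2.1.** $V_d(n+1)\ge V_d(n)$ *and* $V_{d+1}(n+2)\ge V_d(n)$.

Let $K$ be a triangulation of a convex polytope $P\subset\mathbb R^D$, and let $o$ be an interior point of $P$. The *flat fan* of $K$ has a generator $(v,1)$ for each vertex $v$ of $K$, and one further generator $-(o,1)$. Its maximal cones are the cones over the $D$-simplices of $K$, and the cones spanned by $-(o,1)$ and a boundary $(D-1)$-simplex. It is a complete simplicial fan in $\mathbb R^{D+1}$.

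For $x\in P$, the vector $[(x,1)]$ lists the barycentric coordinates of $x$ in $K$. We identify $x$ with $(x,1)$. Choosing the center $(-\tau,0)$ then amounts to *moving the data by $\tau$*.

### 2.2 Obstructions

**Definition 2.2.** A *dependency* of $X$ at the center $t$ is a vector $\lambda\in\mathbb R^X$ with $\sum_{x}\lambda(x)[x-t]=0$. It is an *obstruction* to a labeling $\sigma$ if $\lambda\neq0$ and $\sigma(x)\lambda(x)\ge0$ for all $x\in X$.

**Lemma 2.3.** *Suppose that the vectors $[x-t]$, $x\in X$, all have the same positive coordinate sum. If $\sigma$ has no obstruction at $t$, then $\sigma$ is realized by a star with center $t$.*

For a flat fan, the hypothesis holds whenever the moved data lie in $P$. All proofs are given in Appendix B.

## 3 Geometry of shattered sets

Given maximal cones $C_1,\dots,C_m$, not necessarily distinct, let $\Gamma(J)$ be the set of generators of the cones $C_j$ with $j\in J$. We call $I\subseteq\{1,\dots,m\}$ a *Hall set* if $|\Gamma(J)|\ge|J|$ for all $J\subseteq I$.

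**Proposition 3.1.** *If translated stars on $\Delta$ shatter $m\ge n$ points, then there are maximal cones $C_1,\dots,C_m$ for which a uniformly random subset of $\{1,\dots,m\}$ is a Hall set with probability at least $m^{-c_d}$. The constant $c_d$ depends only on $d$.*

A random subset has about $m/2$ elements, which explains the factor $2$. It also misses a positive fraction of the generators.

**Theorem 3.2.** *For fixed $d$, we have $V_d(n)\le(2-2\cdot4^{-d}+o(1))\,n$.*

In dimension at most three, a fan can be cut into pieces of logarithmic size that share few generators. Only few pieces can contain more data points than generators.

**Theorem 3.3.** $V_2(n)\le n+O(n/\log n)$ *and* $V_3(n)\le n+O(n/\sqrt{\log n})$.

## 4 Fans with an expensive center

### 4.1 Switches and gadgets

Let $D\ge2$. *Stacking* a $D$-simplex means subdividing it into $D+1$ simplices at an interior point. This preserves all faces of lower dimension.

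Let $F$ be a proper face of a $D$-simplex. Stack $D+1-|F|$ times, each time passing to a piece that omits one more of the original vertices outside $F$. This gives a $D$-simplex whose vertices outside $F$ are all new. We say that it is *grown on $F$*.

**Definition 4.1.** An *anchor* at a vertex $u$ is a simplex grown on $\{u\}$, together with affinely independent data points $p_0,\dots,p_D$ in its interior. It is a *switch* if $u$ lies in the affine hull of $p_1,\dots,p_D$. The *normal* of the switch is the gradient of the affine function that equals $1$ at $p_0$ and $0$ at $p_1,\dots,p_D$.

Any hyperplane through $u$ that meets the interior of the anchor can serve for a switch. Appendix A gives an example.

**Definition 4.2.** Let $h\ge2$ be even, and let $\beta=(\beta_0,\dots,\beta_D)$ be positive with sum $1$. A *gadget* with $h$ switches and *weights* $\beta$ is built inside a simplex $\operatorname{conv}(v_0,\dots,v_D)$ as follows.

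1. Stack at a point $w_1$, and put $Q_0=\operatorname{conv}(v_0,\dots,v_{D-1},w_1)$.
2. For $j=1,\dots,h-1$, stack a simplex containing the edge $w_jv_D$ at a point $w_{j+1}$. Put $w_{h+1}=v_D$.
3. For $j=1,\dots,h$, grow a simplex $Q_j$ on the edge $w_jw_{j+1}$.
4. For $j=1,\dots,h$, place an anchor at each of the $D-1$ new vertices of $Q_j$. Make one of them a switch, and denote its vertex by $u_j$ and its normal by $\nu_j$.

The data of the gadget are the points of its anchors, the point $q_0\in Q_0$ with barycentric coordinates $\beta$, and the barycenters $q_j$ of $Q_1,\dots,Q_h$.

**Lemma 4.3.** *The construction can be carried out without subdividing any $Q_j$ or any anchor. It adds $hD^2$ vertices, all interior, and $hD^2+1$ data points.*

For a small $\delta>0$, we displace each vertex $u_j$ by $\delta c_j$. The vectors $c_j$ are fixed as part of the fan. We then move the data by $\delta\tau$, where $\tau$ ranges over a finite set. The *state* of the $j$-th switch is
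$$\operatorname{sgn}\langle\nu_j,\,c_j-\tau\rangle ,$$
which will always be nonzero. Its *reading* under a labeling $\sigma$ is $-\sigma(p_0)\sigma(q_j)$, where $p_0$ is the distinguished point of that switch. A gadget *matches* if all its readings equal the corresponding states.

Now let $K_0$ be a triangulation of a convex polytope. Insert gadgets into some of its $D$-simplices. Place one anchor at each of some vertices of $K_0$, each grown in its own simplex without a gadget. Some gadgets and anchors may be left without data, and an empty gadget never matches.

The *weight matrix* has a row for each gadget and a column for each unanchored vertex of $K_0$. A row contains the weights of its gadget at the vertices of its simplex, and zeros elsewhere.

**Proposition 4.4.** *For sufficiently small $\delta>0$, the following holds for each of the finitely many $\tau$ and every labeling $\sigma$. If the rows of the weight matrix belonging to matching gadgets are linearly independent, then $\sigma$ is realized on the flat fan with center $(-\delta\tau,0)$.*

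### 4.2 Dimensions two, three and four

In $\mathbb R^3$ we can arrange that every dependency of the weight matrix involves a constant fraction of the gadgets. A bounded number of centers then suffices.

**Theorem 4.5.** *For every $d\ge4$ and all sufficiently large $n$, we have $V_d(n)\ge(1+10^{-7})\,n$.*

For triangulations in $\mathbb R^2$, Theorem 3.3 rules this out. We therefore use many centers, and show that no labeling can obstruct all of them.

**Theorem 4.6.** $V_3(n)\ge n+(1-o(1))\,\dfrac{n}{1650\sqrt{\ln n}}$.

A separate argument shows that counting parameters fails even for polygons.

**Proposition 4.7.** *If $N\ge1$ and $n>N(2^N+3)$, then $V_2(n)\ge n+N-1$.*

### 4.3 High dimension

**Theorem 4.8.** *Let $g=d-10\ge2000$. Then*
$$\liminf_{n\to\infty}\frac{V_d(n)}n\ \ge\ \frac{\lfloor 2g-4\sqrt{g\ln g}\rfloor}{g+7}.$$

The results of Sections 3 and 4 together give Theorem 1.1.

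## 5 Conclusion

Measured by the VC dimension, the center of a star on a fine fan is asymptotically free in dimensions two and three. In high dimension it can cost almost as much as all shape parameters together. It remains open whether the gain in the plane can reach order $n/\log n$, and whether the factor $2$ is approached exponentially fast in $d$, as Theorem 3.2 would allow.

## A Example

**Example A.1 (A switch).** Take the triangle with vertices $u=(0,0)$, $(6,0)$, $(0,6)$ and the points $p_0=(2,1)$, $p_1=(1,1)$, $p_2=(2,2)$. After moving the three points by $(\varepsilon,0)$, every affine function $\ell$ satisfies
$$\ell(u)=-\varepsilon\,\ell(p_0)+(2+\varepsilon)\,\ell(p_1)-\ell(p_2).$$
For small $\varepsilon>0$, the signs $(-,+,-)$ at the data force $\ell(u)>0$. For small $\varepsilon<0$, they are compatible with every value of $\ell(u)$.

## B Proofs

Besides the theorems of Gordan and Carathéodory [13], we use the following results.

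- **Warren [15].** Any $m\ge d$ real polynomials of degree at most $k\geq 1$ in $d$ variables attain at most $(4ekm/d)^d$ sign vectors in $\{\pm1\}^m$.
- **McDiarmid [12].** Let $Y$ be a function of $m$ independent random variables, each of which can change $Y$ by at most $L$. Then $\Pr(Y\ge\mathbb EY+s)\le\exp(-2s^2/(mL^2))$ for $s\ge0$.
- **Frederickson [6].** For $r\le N$, the edges of a planar graph on $N$ vertices can be divided into $O(N/r)$ regions, each with $O(r)$ vertices and $O(\sqrt r)$ boundary vertices. A boundary vertex is one that lies in several regions.
- **Cover [3].** Suppose that any $g$ of $z_1,\dots,z_p\in\mathbb R^g$ are linearly independent, where $p\ge g$. Then exactly $2\sum_{j<g}\binom{p-1}j$ sign vectors $\omega$ place all $\omega_iz_i$ in an open linear halfspace.

### B.1 Proof of Lemma 2.1

A stellar subdivision of a maximal cone adds one ray, and every star on the old fan is a star on the new one. The product of $\Delta$ with the complete fan in $\mathbb R$ has two more rays. Every translated star on $\Delta$ is the intersection of a translated star on this product with $\mathbb R^d\times\{0\}$. ∎

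### B.2 Proof of Lemma 2.3

By Gordan's theorem, there is $b\in\mathbb R^n$ with $\sigma(x)f_b(x-t)>0$ for all $x\in X$. Let $\kappa$ be the common coordinate sum. For small $\varepsilon>0$, the vector $a=\kappa^{-1}\mathbf 1+\varepsilon b$ is positive, and $f_a(x-t)=1+\varepsilon f_b(x-t)$. ∎

### B.3 Proof of Proposition 3.1

Let $x_1,\dots,x_m$ be shattered. We encode each labeling by its support vectors, as in sample compression [11], but without recording their labels.

Consider the hyperplanes $x_i-\operatorname{span}(F)$, where $F$ is a $(d-1)$-dimensional cone of $\Delta$. There are at most $mn^{d-1}\le m^d$ of them, so they define at most $(m^d+1)^d$ open chambers. For $t$ in a fixed chamber, each $x_i-t$ lies in a fixed maximal cone $C_i$. The matrix $A=A(t)$ with rows $A_i=[x_i-t]$ is then an affine function of $t$.

For each labeling $\sigma$, fix a pair $(a_\sigma,t_\sigma)$ realizing it. After shrinking $a_\sigma$ slightly, all inequalities are strict. We may therefore assume that $t_\sigma$ lies in a chamber. Choose $b\in\mathbb R^m$ so close to $\mathbf 1$ that $A(t_\sigma)a_\sigma-b$ has sign vector $\sigma$ for every $\sigma$.

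If the rows of the submatrix $A_I$ are independent, put $G=A_IA_I^T$ and consider the $m$ numbers
$$(G^{-1}b_I)_i\quad(i\in I),\qquad A_iA_I^TG^{-1}b_I-b_i\quad(i\notin I).\tag{1}$$
Each is a nonzero linear form in $b$. Choosing $b$ generically, we may assume that none of them vanishes, for any of the finitely many $t_\sigma$ and $I$.

Fix $\sigma$, and let $A=A(t_\sigma)$. Let $a^*$ be the point of smallest norm in the nonempty polyhedron
$$\{a\in\mathbb R^n:\ \sigma_i(A_ia-b_i)\ge0\text{ for all }i\}.$$
It is a nonnegative combination of the normals $\sigma_iA_i^T$ of the active constraints. By Carathéodory's theorem, $a^*=A_I^T\mu$ for a set $I$ of active constraints with independent rows, where $\sigma_i\mu_i>0$ for $i\in I$. From $A_Ia^*=b_I$ we get $\mu=G^{-1}b_I$. Hence the sign vector of (1) is $\sigma$. Moreover, $I$ is a Hall set, because the rows indexed by any $J\subseteq I$ are independent and supported on $\Gamma(J)$.

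After multiplication by $\det G>0$, the numbers (1) become polynomials in $t$ of degree at most $2n\le2m$. These polynomials depend only on the chamber and on $I$. By Warren's theorem, each pair of a chamber and a Hall set accounts for at most $(8em^2/d)^d$ labelings. Thus some chamber has at least
$$\frac{2^m}{(m^d+1)^d\,(8em^2/d)^d}$$
Hall sets. ∎

### B.4 Proof of Theorem 3.2

Let $m\ge n$ points be shattered, and take the cones from Proposition 3.1. For a uniformly random $I$, put $Y=|\Gamma(I)|-|I|$. Then $\Pr(Y\ge0)\ge m^{-c_d}$. Adding or removing an element of $I$ changes $Y$ by at most $d$, so McDiarmid's inequality gives $\mathbb EY\ge-O(\sqrt{m\log m})$.

Let the generator $v$ belong to $m_v$ of the cones, so that $\sum_vm_v=dm$. By convexity,
$$\mathbb EY=\sum_v(1-2^{-m_v})-\frac m2\ \le\ n\,(1-2^{-dm/n})-\frac m2 .$$
This first gives $m\le(2+o(1))n$. Hence $2^{-dm/n}\ge4^{-d}-o(1)$, and the same inequality yields the claim. ∎

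### B.5 Proof of Theorem 3.3

Let $m\ge n$ points be shattered, and take the cones from Proposition 3.1. By Theorem 3.2, $m=O(n)$.

Suppose that the maximal cones of $\Delta$ are partitioned into groups, the $j$-th of which involves $n_j\le\rho$ generators. Let $m_j$ be the number of indices $i$ with $C_i$ in this group. No $n_j+1$ of these indices lie in a common Hall set. We thus find
$$U=\sum_j\Big\lfloor\frac{m_j}{n_j+1}\Big\rfloor\ \ge\ \frac{m-\sum_jn_j}{\rho+1}$$
disjoint sets of size at most $\rho+1$, none of which is contained in a Hall set. Therefore $m^{-c_d}\le(1-2^{-\rho-1})^U$. If $\rho\le\frac12\log_2n$, it follows that
$$m\le\sum_jn_j+O(\sqrt n\log^2n).\tag{2}$$

For $d=2$, let $\rho=\lfloor\frac12\log_2n\rfloor$, and form groups of $\rho-1$ consecutive cones, the last possibly smaller. Then $\sum_jn_j=n+O(n/\log n)$.

For $d=3$, the fan induces a triangulation of the $2$-sphere with $2n-4$ triangles. The incidence graph between generators and maximal cones is therefore planar and has $O(n)$ vertices. Apply Frederickson's theorem, and assign each cone to one region containing it. Then $n_j=O(r)$.

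A generator counted by $n_j$ either lies in the $j$-th region, or belongs to a cone that is a boundary vertex of this region. Hence $\sum_jn_j$ exceeds $n$ by at most four times the sum of the boundary sizes, which is $O(n/\sqrt r)$. Take $r$ to be a sufficiently small constant multiple of $\log n$, and apply (2). ∎

### B.6 Proof of Lemma 4.3

Call the simplices $Q_j$ and the anchors *reserved*. Step 2 does not subdivide $Q_0$, since $v_D\notin Q_0$. By construction, two reserved simplices share at most one vertex, so they never share a facet.

Each face $F$ on which we grow a simplex has at most two vertices, and one of them is interior to the original simplex. Thus $F$ lies in an interior $(D-1)$-simplex. Of the two $D$-simplices containing the latter, at least one is not reserved, and we grow inside it.

The number of new vertices is $h+h(D-1)+h(D-1)D=hD^2$. The number of data points is $(h+1)+h(D-1)(D+1)=hD^2+1$. ∎

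### B.7 Proof of Proposition 4.4

For small $\delta$, the displaced complex is still a triangulation, and every data point stays in the interior of its simplex. A dependency $\lambda$ satisfies one equation for each vertex.

*Anchors.* Consider an anchor at $u$, and let $\kappa$ be the contribution of the data outside this anchor to the equation at $u$. The other vertices of the anchor belong to no other simplex containing data. Write $u=\sum_l\alpha_lp_l$ as an affine combination, using the current positions of all points. The equations at the $D+1$ vertices of the anchor have the unique solution
$$\lambda(p_l)=-\kappa\,\alpha_l .\tag{3}$$
For the $j$-th switch of a gadget, $\kappa$ is a positive multiple of $\lambda(q_j)$, and $\alpha_0=\delta\langle\nu_j,c_j-\tau\rangle$.

*Gadgets.* The equation at $w_j$ says that $\lambda(q_j)$ is a negative multiple of $\lambda(q_{j-1})$. By (3), either $\lambda$ vanishes on the whole gadget, or all $\lambda(q_j)$ are nonzero. In the second case, and for $\delta>0$, equation (3) shows that the state of the $j$-th switch is $-\operatorname{sgn}(\lambda(p_0)\lambda(q_j))$. Consequently, an obstruction to $\sigma$ vanishes on every gadget that does not match.

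*Independence.* Let $Z$ be a set of nonempty gadgets whose rows in the weight matrix are independent. Let $X_Z$ consist of their data and the data of the anchors at vertices of $K_0$. We claim that $X_Z$ has no nonzero dependency.

First let $\delta=0$. The equations at $w_1,\dots,w_h$ give
$$\frac{\lambda(q_j)}{D+1}=(-1)^j\beta_D\,\lambda(q_0)\qquad(1\le j\le h).$$
Since $h$ is even, the gadget contributes exactly $\beta_l\lambda(q_0)$ to the equation at $v_l$, for every $l=0,\dots,D$. The equations at the unanchored vertices of $K_0$ now force $\lambda(q_0)=0$ for all gadgets in $Z$. So $\lambda$ vanishes on these gadgets, and by (3) also on the remaining anchors.

Linear independence is an open condition, and there are finitely many $Z$ and $\tau$. The claim therefore holds for all sufficiently small $\delta$. Taking $Z$ to be the set of matching gadgets, we see that $\sigma$ has no obstruction. Lemma 2.3 completes the proof. ∎

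### B.8 Proof of Theorem 4.5

Let $\eta=10^{-5}$ and $h=3/\eta$, and let $N$ be large.

*The graph.* There is a simple graph on $\{1,\dots,N\}$ with $3N$ edges in which every nonempty subgraph of minimum degree at least $3$ has more than $\eta N$ edges. Indeed, a smaller such subgraph has $j\le\eta N$ nodes and at least $\ell=\lceil3j/2\rceil$ edges. A uniformly random graph with $3N$ edges contains one with probability at most
$$\sum_{1\le j\le\eta N}\binom Nj\binom{\binom j2}{\ell}\Big(\frac6{N-1}\Big)^{\ell}
\le\sum_{1\le j\le\eta N}\Big(\frac{eN}j\Big)^j\Big(\frac{7j}N\Big)^{3j/2}
\le\sum_{j\ge1}(51\sqrt\eta)^j<1 .$$

*The fan.* Let $K_0$ be the projection to $\mathbb R^3$ of the lower convex hull of the points $(k,k^2,k^3,k^4)$, $k=1,\dots,2N$. For $i\ne j$, the monic quartic with roots $2i-1,2i,2j-1,2j$ is positive at all other integers. These four indices therefore span a tetrahedron of $K_0$.

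For each edge $ij$ of the graph, insert a gadget with $h$ switches into this tetrahedron. We anchor no vertex of $K_0$. Choose the weights so that, for each node $i$, the ratio of the weights at $2i-1$ and $2i$ is different for all edges at $i$.

In the support of a dependency among the rows of the weight matrix, no node $i$ has degree $1$ or $2$, as the columns $2i-1$ and $2i$ show. Hence any set of at most $\eta N$ rows is independent.

*The centers.* Choose $\xi\in\mathbb R^3$ orthogonal to none of the normals. Put $c_j=(j+\frac12)\xi$ in every gadget, and let $\tau\in\{\xi,2\xi,\dots,h\xi\}$. In each gadget, these $h$ choices give distinct vectors of states. Under a fixed labeling, each gadget thus matches for at most one $\tau$. For some $\tau$, at most $3N/h=\eta N$ gadgets match, and Proposition 4.4 realizes the labeling.

The flat fan in $\mathbb R^4$ has $(27h+2)N+1$ rays, and we have shattered $(27h+3)N$ points. Since $27h+2<10^7$, the theorem follows from Lemma 2.1. ∎

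### B.9 Proof of Theorem 4.6

Put $r=\lceil50\sqrt{\ln n}\,\rceil$. For a multiple $R$ of $r$, let $H=\lfloor14R/r^2\rfloor+1$ and $W=R+H$. Choose $R$ maximal subject to
$$n':=W(33r+5)+r+2\le n .$$
Then $n-n'=O(r^2)$ and $R=(1-o(1))\,n/(33r)$.

*The fan and the data.* Triangulate $[1,W+1]\times[0,r]$ by cutting each unit square along its rising diagonal. For $1\le k\le W$ and $0\le i<r$, insert a gadget into the triangle with vertices
$$(k,i),\quad(k,i+1),\quad(k+1,i+1).$$
We call it the gadget $(k,i)$. All gadgets are translates of one gadget with $8$ switches, equal weights, and linearly independent normals $\nu_1,\nu_2$.

In column $k$, we also anchor the vertices $(k,0)$ and $(k+1,r)$, using the free halves of the lowest and the highest square. We do this identically in all columns. By Lemma 4.3, the flat fan has $(W+1)(r+1)+32rW+4W+1=n'$ rays. Let $X$ consist of the data of the first $R$ columns, so that $|X|=R(33r+6)$.

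*The states.* Assign words $\varphi(k,i)\in\{\pm1\}^6$ to the gadgets so that any two different windows of $r$ consecutive columns agree in at most $r^2/28$ positions. A uniformly random assignment has this property with positive probability. Indeed, for two given windows the pairs being compared form disjoint paths, so the $r^2$ agreements are independent events of probability $1/64$. Since $\frac1{28}-\frac1{64}>\frac1{50}$, each of the fewer than $n^2$ pairs of windows fails with probability at most $\exp(-2r^2/2500)\le n^{-2}$.

Let $T$ be the set of the $r^2$ vectors $\tau$ with $\langle\nu_1,\tau\rangle,\langle\nu_2,\tau\rangle\in\{1,\dots,r\}$. In the gadget $(k,i)$, choose $c_1,c_2$ with
$$\langle\nu_1,c_1\rangle=\langle\nu_2,c_2\rangle=i+\tfrac12 .$$
Choose $c_3,\dots,c_8$ to be large multiples of $\pm\nu_3,\dots,\pm\nu_8$, so that the last six switches have states $\varphi(k,i)$ for all $\tau\in T$. For $j=1,2$, the $j$-th switch has a negative state in exactly $\langle\nu_j,\tau\rangle$ gadgets of each column. Thus the states in any one column determine $\tau$.

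*The centers.* We move the data by $(s,0)+\delta\tau$, where $s\in\{0,\dots,H-1\}$ and $\tau\in T$. Data column $k$ then occupies column $k+s$ of the triangulation. Choose $\delta$ small enough that Proposition 4.4 applies for every $s$.

Fix a labeling. Call $(s,\tau)$ *bad* if the rows of the matching gadgets are dependent. It suffices to show that some pair is not bad.

*Structure of a bad pair.* Let $\mu_{k,i}$ be the coefficients of a nonzero dependency among the matching rows. We index them by data columns, and extend them by zero to all $k\in\mathbb Z$. The vertices at heights $1,\dots,r-1$ are unanchored, and they give
$$\mu_{k,i+1}+\mu_{k,i}+\mu_{k-1,i}=0\qquad(k\in\mathbb Z,\ 0\le i\le r-2).$$
Hence $\sum_k\mu_{k,i}z^k=(-1-z)^i\sum_k\mu_{k,0}z^k$. Let $k_0$ be minimal with $\mu_{k_0,0}\neq0$. For $0\le j<r$,
$$(-1)^i\mu_{k_0+j,\,i}=\sum_{l=0}^j\mu_{k_0+j-l,\,0}\binom il$$
is a polynomial in $i$ of degree exactly $j$. So at least $r-j$ gadgets match in data column $k_0+j$. In particular, all of column $k_0$ matches, and more than $r^2/2$ gadgets match in the columns $k_0,\dots,k_0+r-1$.

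Divide the data columns into $R/r$ blocks of $r$ consecutive columns. Either the block containing $k_0$ or the next one contains more than $r^2/4$ matching gadgets. We charge $(s,\tau)$ to such a block.

*Counting bad pairs.* Fix a block. If $(s,\tau)$ is charged to it, then $\tau$ is determined by the readings in a single column of this block or the preceding one. So at most $2r$ values of $\tau$ occur.

For each value of $s$ that occurs, the last six readings equal $\varphi(k+s,i)$ on a set of more than $r^2/4$ positions $(k,i)$ of the block. The sets for two different values of $s$ share at most $r^2/28$ positions. Eight such sets would cover more than
$$8\cdot\frac{r^2}4-\binom82\frac{r^2}{28}=r^2$$
positions, which is impossible. So at most $7$ values of $s$ occur.

Altogether there are at most $(R/r)\cdot14r<Hr^2$ bad pairs, out of $Hr^2$. Thus $X$ is shattered. By Lemma 2.1,
$$V_3(n)-n\ \ge\ R-H(33r+5)-O(r^2)=(1-o(1))R .\qquad∎$$

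### B.10 Proof of Proposition 4.7

Take the flat fan of the path with vertices $1,\dots,n-1$. Split the vertices into $N$ intervals, each with at least $2^N+3$ vertices. In each interval, mark the two trisection points of the first and of the last edge, and the midpoints of all other edges. This gives $n-1+N$ marked points.

Move the marked points by $\tau$, where $|\tau|<1/3$. In a dependency, the coefficients at the midpoints of one interval form a geometric progression with ratio $-(1+2\tau)/(1-2\tau)$. They determine the coefficients at the four trisection points uniquely. The dependencies are therefore spanned by vectors $\lambda^1(\tau),\dots,\lambda^N(\tau)$, one for each interval. We normalize $\lambda^j(\tau)$ to equal $1$ at the first midpoint $x_j^*$ of its interval.

Choose distinct numbers $\tau_\omega\in(-1/3,1/3)$ for $\omega\in\{\pm1\}^N$. Each interval has at least $2^N$ midpoints. For fixed $j$, the vectors $\lambda^j(\tau_\omega)$ are thus independent, by Vandermonde's determinant. So there is a vector $\gamma$, indexed by the marked points, with $\langle\lambda^j(\tau_\omega),\gamma\rangle=\omega_j$ for all $j$ and $\omega$. Our data points are $(x,1+\delta\gamma_x)$, where $x$ is marked.

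Given $\sigma$, put $\omega_j=\sigma(x_j^*)$. There is a vector $z$ with sign vector $\sigma$ and $\langle\lambda^j(\tau_\omega),z\rangle=\omega_j$ for all $j$: choose small entries away from the points $x_j^*$, and solve for the remaining ones. Then $z-\gamma$ is orthogonal to all dependencies, so there is $b\in\mathbb R^n$ with $z_x-\gamma_x=f_b(x+\tau_\omega,1)$ for all marked $x$. For $a=\mathbf 1+\delta b$ we obtain
$$f_a(x+\tau_\omega,\,1+\delta\gamma_x)=1+\delta z_x+O(\delta^2).$$
For sufficiently small $\delta>0$, all of the finitely many labelings are realized in this way. ∎

### B.11 Proof of Theorem 4.8

Put $p=\lfloor2g-4\sqrt{g\ln g}\rfloor$, $M=2^p$ and $\eta=1/(2000g^3)$. For large $N$ we shatter $m=pN$ points, indexed by pairs $(i,q)$ with $1\le i\le p$ and $1\le q\le N$. We combine three fans.

*The first fan.* Let $\Sigma_1$ be the flat fan in $\mathbb R^2$ of the path with vertices $1,\dots,pM$. Fix a bijection $k\colon\{\pm1\}^p\to\{1,\dots,M\}$. We write the generators over the path as $y_{i,\omega}=((i-1)M+k(\omega),1)$.

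*The second fan.* Choose $z_1,\dots,z_p\in\mathbb R^g$, any $g$ of which are independent, and a $g$-simplex $S$ containing all $\pm z_i$. Triangulate each prism $S\times[q,q+1]$, $1\le q<N$, without new vertices. This triangulates $S\times[1,N]$, with every slice $S\times\{q\}$ as a face. Let $\Sigma_2$ be its flat fan in $\mathbb R^{g+2}$.

*The third fan.* Let $\Sigma_3$ be the product of three complete simplicial fans in $\mathbb R^2$, each with $R=\lceil m/g\rceil\le2N$ rays. For each pair $(i,q)$, pick one generator from each factor, and let $s_{i,q}\in\mathbb R^6$ be their sum. We can do this so that

$(*)$ *for every nonempty set of at most $\eta m$ pairs, some generator is picked by exactly one of them.*

To see this, pick independently and uniformly. If $j$ pairs violate $(*)$, then at least $3j/2$ of their $3j$ picks repeat an earlier one. Each repetition has conditional probability at most $j/R$. So $(*)$ fails with probability at most
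$$\sum_{1\le j\le\eta m}\Big(\frac{em}j\Big)^j8^j\Big(\frac jR\Big)^{3j/2}\le\sum_{j\ge1}\big(8eg\sqrt{\eta g}\big)^j=\sum_{j\ge1}\Big(\frac{8e}{\sqrt{2000}}\Big)^j<1 .$$

*The twist.* Let $L\colon\mathbb R^2\to\mathbb R^{g+2}$ be linear on the cones of $\Sigma_1$, with $L(y_{i,\omega})=(-\omega_iz_i,0,0)$ and $L=0$ on the remaining generator. The map
$$\Phi(y,x,s)=(y,\ x+L(y),\ s)$$
is a homeomorphism of $\mathbb R^{g+10}$, and it is linear on each cone of $\Sigma_1\times\Sigma_2\times\Sigma_3$. The images of these cones therefore form a complete simplicial fan $\Delta$. We take the images of the old generators as its generators. Then $\Phi$ preserves the coordinate vectors $[\,\cdot\,]$.

*The data and the centers.* Put
$$x_{i,q}=\big(((i-1)M,1),\ (0,q,1),\ s_{i,q}\big),\qquad t_\omega=\big((-k(\omega),0),\ 0,\ 0\big).$$
Then
$$x_{i,q}-t_\omega=\Phi\big(y_{i,\omega},\ (\omega_iz_i,q,1),\ s_{i,q}\big).$$
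So $[x_{i,q}-t_\omega]$ consists of an entry $1$ at $y_{i,\omega}$, the barycentric coordinates of $\omega_iz_i$ in the $q$-th slice, and three entries $1$ in the third fan. Its coordinate sum is $5$, so Lemma 2.3 applies.

Fix a labeling $\sigma$. Call $q$ *bad for $\omega$* if the vectors $\sigma_{i,q}\,\omega_iz_i$, $1\le i\le p$, lie in no open linear halfspace. By Cover's theorem and McDiarmid's inequality, the fraction of $\omega$ for which a given $q$ is bad is
$$\Pr\big(\operatorname{Bin}(p-1,\tfrac12)\ge g\big)\ \le\ \exp\Big(-\frac{2\cdot4g\ln g}{2g}\Big)=g^{-4}\le\eta .$$
Choose $\omega$ for which at most $\eta N$ values of $q$ are bad.

Suppose that $\lambda$ is an obstruction to $\sigma$ at $t_\omega$. The equations at the vertices of the $q$-th slice give
$$\sum_i|\lambda_{i,q}|\,\sigma_{i,q}\,\omega_iz_i=0 .$$
Hence $\lambda_{i,q}=0$ unless $q$ is bad, and the support of $\lambda$ has at most $\eta m$ elements. By $(*)$, the equation at some generator of the third fan has exactly one nonzero term, a contradiction. Thus $\sigma$ is realized with center $t_\omega$.

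The fan $\Delta$ has $pM+2+(g+1)N+3R\le(g+7)N+pM+2$ rays, and it shatters $pN$ points. Letting $N\to\infty$ and applying Lemma 2.1 proves the theorem. ∎
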